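# Recoverable Robust Shortest Paths with Γ-Scenarios Are Σ₂ᵖ-Complete

Claude

*Autonomous unpublished manuscript*

In the *k*-distance recoverable robust shortest path problem, a simple path is fixed before the costs are known. It may later be replaced by a path with at most *k* new arcs. Büsing proved that the problem is strongly NP-hard and, unless P = NP, not approximable for discrete, interval, and Γ-scenarios. In the first two cases the decision version lies in NP. We determine the complexity of the third case: it is strongly Σ₂ᵖ-complete for every fixed *k* ≥ 1, even on acyclic digraphs without first-stage cost.

We also find a sharp threshold for approximation with Γ-scenarios. For every fixed *k* ≥ 3, no polynomial time algorithm with an NP oracle achieves any finite factor, unless the polynomial hierarchy collapses. For *k* ≤ 2, such an algorithm achieves the factor 1 + ε for every fixed ε > 0. On series-parallel digraphs with *k* part of the input, only weak NP-hardness was known. We show that this case is strongly Σ₂ᵖ-complete and, unless P = NP, not approximable. Finally, we extend Büsing's inapproximability results for two scenarios and for interval scenarios to every fixed *k* ≥ 1 and to undirected graphs.

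Keywords: recoverable robustness; shortest path problem; budgeted uncertainty; polynomial hierarchy; series-parallel graphs; approximation

## 1. INTRODUCTION

### 1.1. The k-Distance Recoverable Robust Shortest Path Problem

The course of a railway line or a cable is usually decided long before its true cost is known. Once the difficult sections have been identified, a few of them can be bypassed, but the plan as a whole has to be kept. Recoverable robustness, due to Liebchen et al. [12], rates such a plan by its worst-case cost after the best permitted repair. Büsing [3] formulated the following model for paths.

**Definition 1** (k-Dist-RR Shortest Path Problem). *An instance consists of a digraph $G=(V,A)$, vertices $s,t\in V$, a first-stage cost function $c^1:A\to\mathbb N$, a set $\mathcal S$ of scenarios with cost functions $c^S:A\to\mathbb N$, and a recovery parameter $k\in\mathbb N$. For a simple $(s,t)$-path $p$, the arcs outside $p$ are called new. The set $\mathcal P_p^k$ of recovery paths contains the simple $(s,t)$-paths with at most $k$ new arcs. We seek a simple $(s,t)$-path $p$ minimizing the total cost*

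$$c_T(p)=c^1(p)+c_{RR}(p),\qquad\text{where}\quad c_{RR}(p)=\max_{S\in\mathcal S}\ \min_{p'\in\mathcal P^k_p}c^S(p').$$

We allow parallel arcs and denote the minimum by OPT. The *decision version* asks whether $\mathrm{OPT}\le K$ for a given integer $K$.

Three kinds of scenario sets are standard. *Discrete scenarios* are listed explicitly. *Interval scenarios* are all cost functions with $c^S(a)\in[\underline c(a),\overline c(a)]$ for given integer bounds $0\le \underline c(a)\le\overline c(a)$. *Γ-scenarios* are those interval scenarios in which at most $\Gamma$ arcs exceed their lower bound. The number $\Gamma\le|A|$ is part of the input.

A cheapest recovery path for a given path and scenario can be found in polynomial time [3, 14]. Hence the decision version is in NP for discrete and interval scenarios, and in $\Sigma_2^p$ for Γ-scenarios.

### 1.2. Related Results

For $k=0$ and Γ-scenarios, the problem is polynomially solvable by a result of Bertsimas and Sim [2]. Büsing [3] showed for $k\ge2$ that it is strongly NP-hard and not approximable, unless P = NP, for all three kinds of scenario sets. Her reduction starts from the two disjoint paths problem, and she pointed out that it does not cover undirected graphs. She also proved that evaluating $c_T(p)$ for Γ-scenarios is strongly NP-hard if $k\ge4$. Nasrabadi and Orlin [13] obtained NP-hardness of the optimization problem for $\Gamma=k=1$ and left $\Sigma_2^p$-completeness open.

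Jackiewicz, Kasperski, and Zieliński solved the interval case on acyclic digraphs in polynomial time [7]. For Γ-scenarios and $k$ part of the input, they proved strong NP-hardness and inapproximability on layered digraphs [8]. On series-parallel digraphs, weak NP-hardness follows from work of Goerigk, Lendl, and Wulf [4]. Strengthening this bound is posed as an open problem in [8].

The work closest to ours is [6]. It proves $\Sigma_3^p$-completeness for two other models, in which $|p\setminus p'|$ or $|p\,\triangle\, p'|$ is bounded instead of $|p'\setminus p|$. Those reductions rely on digraphs with cycles in which finding a recovery path is already NP-hard. The model of Definition 1 is left open there. The general theorem of Grüne and Wulf [5] concerns NP-complete nominal problems and does not apply either.

### 1.3. Our Contribution and Outline

In Section 2.1, we show that the problem with two scenarios or with interval scenarios is strongly NP-hard and, unless P = NP, not approximable for every fixed $k\ge1$. This holds in undirected as well as directed graphs.

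Our main results concern Γ-scenarios. All lower bounds for them hold with $c^1\equiv0$. In Section 2.2, we prove that the decision version on acyclic digraphs is strongly $\Sigma_2^p$-complete for every fixed $k\ge1$. This settles the question left open in [6, 13]. In Section 2.3, we prove that for every fixed $k\ge3$ it is even $\Sigma_2^p$-complete to decide whether $\mathrm{OPT}=0$. Consequently, a polynomial time algorithm that may call an exact integer programming solver cannot guarantee any approximation factor, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

Section 3 treats series-parallel digraphs with $k$ part of the input. The decision version remains strongly $\Sigma_2^p$-complete, and deciding $\mathrm{OPT}=0$ is NP-complete. This answers the question from [8].

In Section 4, we show that the bound $k\ge3$ is best possible unless the hierarchy collapses. For $k\le2$, we give a polynomial time approximation scheme for the total cost of a given path in any digraph. With an NP oracle, it yields an approximation scheme for the whole problem.

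## 2. THE COMPLEXITY FOR A FIXED RECOVERY PARAMETER

All our reductions use the following device. A *lock* is a path with more than $k$ arcs whose inner vertices differ from $s$ and $t$ and meet no further arcs. A simple $(s,t)$-path contains all arcs of a lock or none of them. This gives the following fact, also in undirected graphs.

**Observation 2.** *A recovery path of $p$ can use a lock only if $p$ contains that lock.*

Whenever we add a path to a graph, its inner vertices are created for this path alone.

### 2.1. Discrete Scenarios and Interval Scenarios

Two disjoint paths are hard to find even in undirected graphs if each path has its own cost function, as shown by Li, McCormick, and Simchi-Levi [11]. We use the same effect.

**Theorem 3.** *Let $k\ge1$ be fixed. In directed and in undirected graphs with all costs in $\{0,1\}$, it is NP-complete to decide whether $\mathrm{OPT}=0$*

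1. *for two scenarios and $c^1\equiv0$, and*
2. *for interval scenarios.*

*In particular, these problems are not approximable, unless* P = NP.

**Proof.** We reduce from 3-SAT with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$. Create vertices $s=y_0,\dots,y_m$ and $w=z_0,\dots,z_n=t$, and one vertex for each occurrence of a literal. Add the following locks, each with $k+1$ arcs.

- *Red* locks lead from $y_{j-1}$ to each occurrence in $C_j$, from each such occurrence to $y_j$, and from $y_m$ to $w$.
- *Blue* locks form two chains from $z_{i-1}$ to $z_i$. One chain visits all occurrences of $x_i$, the other all occurrences of $\neg x_i$.

Finally, add the arcs $(s,w)$ and $(w,t)$. In the undirected case, forget all orientations.

Scenario $S_1$ has cost 0 on the red arcs and on $(w,t)$. Scenario $S_2$ has cost 0 on the blue arcs and on $(s,w)$. All other scenario costs are 1. The first instance uses $S_1$, $S_2$, and $c^1\equiv0$. The second uses $\underline c=\overline c=c^{S_1}$, with first-stage cost 1 on $(s,w)$ and $(w,t)$ and 0 elsewhere.

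(⇒): Given a satisfying assignment, follow red locks through one true occurrence of each clause. Then follow the blue chains of the false literals. This path is simple. Replacing its blue part by $(w,t)$ gives cost 0 in $S_1$, and replacing its red part by $(s,w)$ gives cost 0 in $S_2$. Its total cost is therefore 0 in both instances.

(⇐): Let $c_T(p)=0$ in one of the instances. A recovery path of cost 0 in $S_1$ consists of a red $(s,w)$-path and the arc $(w,t)$. By Observation 2, this red path is an initial part of $p$. It visits all $y_j$ and one occurrence of each clause.

The rest of $p$ is blue. In the first instance, this follows by the same argument for $S_2$. In the second, $c^1$ excludes the two single arcs, and every red lock has an end $y_j$ that has already been visited. So $p$ follows one chain for each variable. Set the literal of this chain to false. As $p$ is simple, all occurrences on its red part are true, and the formula is satisfied. ∎

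Unlike the reduction in [3], this one does not bound the number of arcs with cost 1.

### 2.2. Γ-Scenarios

From now on, we consider Γ-scenarios in digraphs. To *raise* an arc means to set its cost to the upper bound. For $F\subseteq A$, let $c^F$ equal $\overline c$ on $F$ and $\underline c$ elsewhere, and put

$$\operatorname{val}(p,F)=\min_{p'\in\mathcal P_p^k}c^F(p').$$

By monotonicity, $c_{RR}(p)=\max_{|F|\le\Gamma}\operatorname{val}(p,F)$. We call an arc *free*, *fragile*, or *closed* if its cost interval is $[0,0]$, $[0,1]$, or $[1,1]$, respectively.

Our starting point is a variant of the min-max clique problem of Ko and Lin [10], which we call the *transversal cover problem*. A *transversal* of a partition contains exactly one element of each class. For a vertex set $T$ of a graph $H$, let $\tau(T)$ be the size of a minimum vertex cover of the induced subgraph $H[T]$.

*Given:* an undirected graph $H=(U,E)$, a partition of $U$ into nonempty classes $U_1,\dots,U_n$, and an integer $b\ge1$.

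*Decide:* whether some transversal $T$ satisfies $\tau(T)>b$.

We need two additional properties, so we include the standard reduction.

**Lemma 4.** *The transversal cover problem is $\Sigma_2^p$-hard, even if*

*(a) every edge joins two different classes, and its end in the class with the larger index is the only vertex of that class; and*

*(b) all transversals induce the same number $\mu$ of edges.*

*If, in addition, all classes are singletons, deciding $\tau(U)\le b$ is NP-hard.*

**Proof.** For a 3-CNF formula $\psi(x,y)$, it is $\Sigma_2^p$-complete to decide whether some assignment of $x$ makes $\psi(x,\cdot)$ unsatisfiable [15, 16]. By adding clauses $(\ell\vee y_1\vee\neg y_1)$, we may assume that $x_i$ and $\neg x_i$ occur equally often for every $i$. Let there be $r$ variables $x_i$ and $m\ge1$ clauses, each with three occurrences of literals.

The first $r$ classes are the sets $\{x_i,\neg x_i\}$ of *literal vertices*. They are followed by $3m$ singleton classes, one for each occurrence. Join two occurrences if they lie in the same clause or are complementary. Join each literal vertex to all occurrences of its complement. Then (a) holds. So does (b), because $x_i$ and $\neg x_i$ have the same degree. Set $b=2m$.

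A transversal $T$ corresponds to the assignment of $x$ that makes its literal vertices true. As $|T|=r+3m$, we have $\tau(T)\le2m$ if and only if $T$ contains an independent set of size $r+m$. Such a set consists of all $r$ literal vertices of $T$ and one occurrence from each clause, without a complementary pair. It exists if and only if $\psi(x,\cdot)$ is satisfiable. This proves the first statement, and the case $r=0$ proves the second. ∎

In the next reduction, a recovery path can take only one detour. The vertex cover is therefore encoded by the positions of the raised arcs on the first-stage path itself.

**Theorem 5.** *For every fixed $k\ge1$, the decision version of the k-Dist-RR shortest path problem with Γ-scenarios is strongly $\Sigma_2^p$-complete, even on acyclic digraphs with $c^1\equiv0$.*

**Proof.** Take an instance as in Lemma 4 and set

$$B=\mu+b,\qquad \sigma=|U|+2|E|,\qquad N=3B+\sigma+k,$$

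$$\Gamma=nN+B,\qquad K=nN-1 .$$

Create vertices $s=z_0,z_1,\dots,z_n=t$. For each $v\in U_i$, add a path of $2N$ fragile arcs from $z_{i-1}$ to $z_i$. We call it the *block* of $v$ and denote its midpoint by $m_v$.

A *shortcut of length $\ell$* is a path with $k$ arcs, all free except the first. The first arc has the interval $[\ell,\ell]$ if the shortcut is *rigid*, and $[\ell,nN]$ if it is *soft*. Raising a soft shortcut means raising its first arc. We add the following shortcuts.

- For $1\le i<n$: a rigid shortcut from $s$ to $z_i$ of length $iN$, and one from $z_i$ to $t$ of length $(n-i)N$.
- For each $v\in U_i$: a soft *vertex shortcut* from $m_v$ to $t$ of length $(n-i)N$.
- For each edge $uv$ with $u\in U_i$, $v\in U_j$, and $i<j$: a soft *first shortcut* from $s$ to $m_u$ of length $(i-1)N$, and a soft *second shortcut* from $m_u$ to $m_v$ of length $(j-i-1)N$.

There are $\sigma$ soft shortcuts. The digraph is acyclic, and its size and all numbers are polynomially bounded. Both halves of each block are locks. For a transversal $T$, let $p_T$ be the concatenation of the blocks of its vertices.

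We first show that every other $(s,t)$-path $p$ has $c_T(p)\ge nN$. Such a path contains at most $n-1$ complete blocks. Raise $N$ arcs in each of them, and raise all soft shortcuts. These are at most $(n-1)N+\sigma\le\Gamma$ arcs. A recovery path with a soft shortcut now costs at least $nN$. Any other recovery path consists of rigid shortcuts and complete blocks, and these blocks lie in $p$ by Observation 2. Each such part from $z_i$ to $z_j$ costs $(j-i)N$, so the path costs $nN$.

It remains to prove that

$$c_T(p_T)\ge nN\iff\tau(T)\le b. \tag{2.1}$$

Call a shortcut *active* if both its ends lie on $p_T$. A recovery path of $p_T$ contains no half of another block and at most one shortcut. Hence the recovery paths are $p_T$ and the paths obtained by replacing a subpath of $p_T$ with one active shortcut. All rigid shortcuts are active. By property (a), the active soft shortcuts are exactly those of the vertices and edges of $H[T]$.

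For a set $F$ of raised arcs, let $f(w)$ be the number of raised arcs on $p_T$ between $s$ and $w$. If an active shortcut from $w$ to $w'$ has length $\ell$ and is rigid or not raised, its recovery path costs

$$f(w)+\ell+f(t)-f(w'). \tag{2.2}$$

(⇐): Let $C$ be a vertex cover of $H[T]$ with $|C|\le b$. Raise the second half of the block of each $v\in C$ and the first half of the block of each $v\in T\setminus C$. Then $f(z_i)=iN$. For $v\in T\cap U_i$, we have $f(m_v)=(i-1)N$ if $v\in C$, and $f(m_v)=iN$ otherwise.

The path $p_T$ costs $nN$. The value (2.2) equals $nN$ for all rigid shortcuts and for the vertex shortcuts of $T\setminus C$. Now consider an edge $uv$ of $H[T]$, with $u$ in the earlier class. If $u\in C$, then (2.2) equals $nN$ for its first shortcut. Otherwise $v\in C$, and (2.2) equals $nN$ for its second shortcut. Raise the other shortcut of each such edge, and raise the vertex shortcuts of $C$. In total, $nN+\mu+|C|\le\Gamma$ arcs are raised, and every recovery path costs at least $nN$.

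(⇒): Let $|F|\le\Gamma$ and $\operatorname{val}(p_T,F)\ge nN$. Since $p_T$ is a recovery path, $nN\le f(t)\le nN+B$. In particular, at most $B$ soft shortcuts are raised. Applying (2.2) to the rigid shortcuts gives

$$iN\le f(z_i)\le iN+B\qquad(0\le i\le n).$$

For $v\in T\cap U_i$, put $r_v=f(m_v)-(i-1)N$. Then $0\le r_v\le N+B$. Define $C=\{v\in T\mid r_v\le2B\}$. From (2.2) and $N>3B$, we obtain the following for active shortcuts.

- If the vertex shortcut of $v$ is not raised, then $r_v\ge N$. Thus $v\notin C$.
- If the first shortcut of $uv$ is not raised, then $r_u\le B$. Thus $u\in C$.
- If the second shortcut of $uv$ is not raised, then $r_u-r_v\ge N-B$. Thus $r_u>2B$ and $r_v\le2B$, that is, $u\notin C$ and $v\in C$.

So all vertex shortcuts of $C$ are raised. Each edge of $H[T]$ has at least one raised shortcut, and it has two if $C$ does not cover it. If $\lambda$ edges are uncovered, we get $|C|+\mu+\lambda\le B=\mu+b$. Adding one end of each uncovered edge to $C$ yields a vertex cover of size at most $b$.

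This proves (2.1). Hence $\mathrm{OPT}\le K$ if and only if some transversal satisfies $\tau(T)>b$. ∎

### 2.3. Inapproximability for Γ-Scenarios

With three new arcs, the hardness already appears at total cost 0. The vertex gadget below follows the idea of the vertex cover reduction for length-bounded cuts by Baier et al. [1]. We add locks, through which the first-stage path activates gadgets, and checkpoints, which force this path to select a transversal.

**Theorem 6.** *For every fixed $k\ge3$, it is $\Sigma_2^p$-complete to decide whether a k-Dist-RR shortest path instance with Γ-scenarios has $\mathrm{OPT}=0$. This holds even on acyclic digraphs with $c^1\equiv0$ and all cost bounds in $\{0,1\}$.*

**Proof.** Take an instance as in Lemma 4 and set

$$M=3|U|+|E|,\qquad \Gamma=(n+1)M+n+b.$$

Each lock in the following construction consists of $k+1$ free arcs.

- For $i=0,\dots,n$, *checkpoint* $i$ is a lock from $g_i$ to $h_i$. We attach it by $M$ parallel fragile arcs $(s,g_i)$ and one free arc $(h_i,t)$.
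- For $v\in U_i$, the *gadget* of $v$ consists of a lock from $v^1$ to $v^2$, a fragile *middle arc* $(v^2,v^3)$, and a lock from $v^3$ to $v^4$. We attach it by the closed arcs $(h_{i-1},v^1)$ and $(v^4,g_i)$.
- Two *entries* lead from $s$ to $v^1$. The short entry has $k-2$ arcs, the first fragile and the others free. The long entry has $k-1$ free arcs.
- Two *exits* lead from $v^4$ to $t$. The short exit is one fragile arc. The long exit has two free arcs.
- For each edge $uv$, with $u$ in the earlier class, there is a fragile *edge arc* $(u^2,v^3)$.

The digraph is acyclic. A topological order lists $s$ and the entries, checkpoint 0, the gadgets of $U_1$, checkpoint 1, and so on, and ends with checkpoint $n$, the exits, and $t$. Apart from the arcs $(s,g_i)$, there are exactly $M$ fragile arcs.

A path of cost 0 contains no closed arc. The $(s,t)$-paths without closed arcs are of three types:

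1. an arc $(s,g_i)$, checkpoint $i$, and the arc $(h_i,t)$;
2. an entry of $v$, the gadget of $v$, and an exit of $v$;
3. an entry of $u$, the first lock of $u$, an edge arc $(u^2,v^3)$, the second lock of $v$, and an exit of $v$.

Suppose that a first-stage path $p$ misses checkpoint $i$. Raise all fragile arcs except the arcs $(s,g_i)$. These are $(n+1)M\le\Gamma$ arcs. Every path of type 2 or 3 contains a middle arc or an edge arc, so all remaining paths of cost 0 use checkpoint $i$. By Observation 2, none of them is a recovery path. Thus $c_T(p)\ge1$.

Now suppose that $p$ contains all checkpoints. It starts with an arc $(s,g_0)$ and ends with $(h_n,t)$. Between checkpoints $i-1$ and $i$, it stays in the gadgets of $U_i$. As no edge lies inside a class, it traverses exactly one of them. Hence $p$ determines a transversal $T$, and every transversal arises in this way. The path $p$ contains no entry, exit, or edge arc.

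Counting new arcs shows that the recovery paths without closed arcs are precisely

- all paths of type 1;
- the paths of type 2 with $v\in T$ in which the entry or the exit is short;
- the paths of type 3 with $u,v\in T$ in which both the entry and the exit are short.

Therefore $\operatorname{val}(p,F)\ge1$ if and only if the following three conditions hold.

(i) $F$ contains all $(n+1)M$ arcs $(s,g_i)$.

(ii) For each $v\in T$, it contains the middle arc of $v$, or the fragile arcs of both the short entry and the short exit of $v$.

(iii) For each edge $uv$ of $H[T]$, with $u$ in the earlier class, it contains the edge arc, the fragile arc of the short entry of $u$, or the short exit of $v$.

We claim that the smallest such set has $(n+1)M+n+\tau(T)$ arcs. Given a minimum vertex cover $C$ of $H[T]$, raise the arcs in (i), the short entry and short exit of each $v\in C$, and the middle arc of each $v\in T\setminus C$. This set satisfies (i)–(iii) and has the claimed size.

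Conversely, let $F$ satisfy (i)–(iii). Let $C$ contain those $v\in T$ for which at least two of the three arcs named in (ii) lie in $F$. For $v\in T\setminus C$, exactly one of them lies in $F$, namely the middle arc. By (iii), $F$ contains the edge arcs of all edges of $H[T]$ that $C$ does not cover. If there are $\lambda$ such edges, then

$$|F|\ge(n+1)M+n+|C|+\lambda\ge(n+1)M+n+\tau(T).$$

This proves the claim. Thus $c_T(p)=0$ if and only if $\tau(T)>b$. ∎

An *NP-oracle algorithm* is a deterministic polynomial time algorithm with access to an oracle for an NP-complete problem.

**Corollary 7.** *Assume $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$, and consider Γ-scenarios on acyclic digraphs. For fixed $k\ge3$, no NP-oracle algorithm achieves a finite approximation factor, even one that depends on the instance. For fixed $k\ge1$, there is no fully polynomial approximation scheme with an NP oracle.*

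**Proof.** One oracle call decides whether a returned path has total cost at most $K$. With $K=0$, any finite factor would therefore decide the instances of Theorem 6. The factor $1+1/(K+1)$ would decide the instances of Theorem 5, in which $K$ is polynomially bounded. ∎

Applying both reductions to the instances of Lemma 4 with singleton classes also improves the bound $k\ge4$ in [3, Theorem 6].

**Corollary 8.** *For Γ-scenarios on acyclic digraphs, computing the total cost of a given path is strongly NP-hard for every fixed $k\ge1$. For every fixed $k\ge3$, it is NP-hard to decide whether this cost is positive.*

## 3. THE COMPLEXITY ON SERIES-PARALLEL DIGRAPHS

A digraph is *series-parallel* if it arises from single arcs by series and parallel compositions, with $s$ and $t$ as its terminals. In such a digraph, we cannot represent the edges of an arbitrary graph $H=(U,E)$ by connections between gadgets. We represent them by numbers instead.

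Let $E=\{e_1,\dots,e_m\}$ and $q=3m+1$. For each edge $e_j$, give the number $q+j$ to one end and $q-j$ to the other. Let $D_v$ be the set of numbers given to $v$.

**Lemma 9.** *Let $I\subseteq U$. There are numbers $d_v\in D_v\cup\{0\}$ for $v\in I$ with $\sum_{v\in I}d_v=2q$ if and only if $H[I]$ has an edge.*

**Proof.** All nonzero numbers lie in $[q-m,q+m]$, and $q+m<2q<3(q-m)$. A sum of $2q$ therefore has exactly two nonzero terms. They are $q+j$ and $q-j$ for some $j$, and so they belong to the ends of $e_j$. Conversely, the two numbers of any edge add up to $2q$. ∎

### 3.1. The Decision Version

We first let the recovery path form the sum.

**Theorem 10.** *If $k$ is part of the input, the decision version of the k-Dist-RR shortest path problem with Γ-scenarios is strongly $\Sigma_2^p$-complete on series-parallel digraphs, even with $c^1\equiv0$.*

**Proof.** Take an instance as in Lemma 4 and set $k=2q$, $\Gamma=b$, and $K=(n-1)k$. The gadget $G_v$ of $v\in U$ begins with a lock of $k+1$ free arcs. The lock is followed by the parallel composition of two branches.

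- The *main branch* is a lock with $k+1$ arcs. Its first arc has the interval $[k,k]$, and the others are free.
- The *side branch* starts with a *gate*, an arc with the interval $[0,K+1]$. The gate is followed by parallel paths, one for each $d\in D_v$. The path for $d$ has $d-1$ arcs. Its first arc has the interval $[k-d,k-d]$, and the others are free.

The side branch is omitted if $D_v=\emptyset$. Compose the gadgets of each class in parallel, and compose the $n$ resulting digraphs in series. The size and all numbers are polynomially bounded.

A first-stage path $p$ traverses the gadgets of a transversal $T$. By Observation 2, its recovery paths traverse the same gadgets. If $p$ uses a gate, they cannot switch to the main branch of that gadget. Raising this gate then shows that $c_T(p)>K$.

So let $p$ use main branches only. A recovery path corresponds to a choice of $d_v\in D_v\cup\{0\}$ for $v\in T$, where 0 stands for the main branch. It has $\sum_v d_v\le k$ new arcs. Its cost is $nk-\sum_v d_v$, plus $K+1$ for each raised gate that it uses. The cost is therefore at most $K$ if and only if $\sum_vd_v=2q$ and no raised gate is used.

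Let $C\subseteq T$ be the set of vertices whose gates are raised. By Lemma 9, a recovery path of cost at most $K$ exists if and only if $H[T\setminus C]$ has an edge. Only gates have uncertain cost, and vertices without a gate are isolated in $H$. Hence $c_T(p)\le K$ if and only if $\tau(T)>b$. ∎

The recovery parameter cannot be fixed in Theorem 10, unless $\mathrm{NP}=\Sigma_2^p$. To see this, fix $k$, encode the costs in unary, and let $p$ be given. For a subgraph in the decomposition and a set $F$ of its arcs, record $|F|$ and the cheapest cost between its terminals with at most $j$ new arcs, for $j=0,\dots,k$. There are polynomially many possible records. Those of a composition are determined by those of its two parts. So $c_T(p)$ can be computed in polynomial time.

### 3.2. Inapproximability

We now let the scenario form the sum.

**Theorem 11.** *If $k$ is part of the input, it is NP-complete to decide whether a k-Dist-RR shortest path instance with Γ-scenarios on a series-parallel digraph has $\mathrm{OPT}=0$. This holds even if $c^1\equiv0$ and every arc is free or fragile. In particular, the problem is not approximable on these digraphs, unless* P = NP.

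**Proof.** Given a 3-SAT formula with $n$ clauses, let $U$ be the set of occurrences of literals. Let the classes be the clauses, and join complementary occurrences. The formula is satisfiable if and only if the resulting graph $H$ has an independent transversal.

Set $\Gamma=2q$ and $k=2qn$. For an integer $j\ge0$, let $g_v(j)$ be the largest element of $D_v\cup\{0\}$ that is at most $j$. The gadget $G_v$ is a lock of $k+1$ free arcs, followed by parallel paths $Q_{v,1},\dots,Q_{v,2q+1}$. The path $Q_{v,j}$ has $1+n\,g_v(j)$ arcs, the first fragile and the others free. Compose the gadgets as in Theorem 10. Again, a path and all its recovery paths traverse the gadgets of the same transversal.

(⇒): Let $T$ be an independent transversal, and let $p$ use $Q_{v,2q+1}$ for each $v\in T$. Consider a scenario that raises $\gamma_v$ fragile arcs in $G_v$. Among the $\gamma_v+1$ paths $Q_{v,1},\dots,Q_{v,\gamma_v},Q_{v,2q+1}$, at least one still has cost 0. It has at most $1+n\,g_v(\gamma_v)$ new arcs. Moreover,

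$$\sum_{v\in T}g_v(\gamma_v)\le\sum_{v\in T}\gamma_v\le2q,$$

and the first sum differs from $2q$ by Lemma 9. So there is an $(s,t)$-path of cost 0 with at most $n+n(2q-1)=k$ new arcs. Thus $c_T(p)=0$.

(⇐): Let $p$ be any path whose transversal contains both ends of an edge $uv$. Let $d_u$ and $d_v$ be the two numbers of this edge. In $G_u$, raise the fragile arc used by $p$ and the fragile arcs of $Q_{u,1},\dots,Q_{u,d_u-1}$. Proceed likewise in $G_v$. At most $d_u+d_v=\Gamma$ arcs are raised.

A path of cost 0 through $G_u$ must use some $Q_{u,j}$ with $j\ge d_u$ that does not lie in $p$. It therefore has at least $1+nd_u$ new arcs there, and likewise at least $1+nd_v$ in $G_v$. As $2+2qn>k$, we get $c_T(p)\ge1$. So a path of total cost 0 yields an independent transversal.

For membership in NP with arbitrary costs, guess a path $p$ with $c^1(p)=0$. For a subgraph $G'$ in the decomposition and a set of raised arcs, consider the least number of new arcs on a path of cost 0 between the terminals of $G'$. This number is $\infty$ if there is no such path. Let $\varphi(G',\gamma)$ be its maximum over all sets of at most $\gamma$ raised arcs.

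The values of $\varphi$ for single arcs are immediate. If $G'$ is a series composition of $G_1$ and $G_2$, then

$$\varphi(G',\gamma)=\max_{\gamma_1+\gamma_2=\gamma}\bigl(\varphi(G_1,\gamma_1)+\varphi(G_2,\gamma_2)\bigr).$$

For a parallel composition, the sum of the two values is replaced by their minimum. Finally, $c_{RR}(p)=0$ if and only if $\varphi(G,\Gamma)\le k$. ∎

## 4. APPROXIMATION ALGORITHM FOR k ≤ 2

We return to arbitrary digraphs with Γ-scenarios and arbitrary first-stage costs. Since $k=0$ is solvable exactly [2], let $k\in\{1,2\}$.

We certify lower bounds on the recovery cost by potentials in the layered network of [13], which has one copy of $V$ for each number of new arcs used. The potentials are guessed approximately on an initial and a final part of the first-stage path. For $k\le2$, all remaining dependencies run along this path and can be handled by dynamic programming.

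**Lemma 12.** *Let $k\in\{1,2\}$, and fix a rational $\varepsilon\in(0,1)$. Given a path $p$ and an integer $L\ge1$, one can compute in time polynomial in $L$ and the input size a set $F$ with $|F|\le\Gamma$ such that $\operatorname{val}(p,F)\ge(1-\varepsilon/2)L$ whenever $c_{RR}(p)\ge L$.*

**Proof.** A *labeling* assigns to each vertex $v$ a vector $\pi(v)=(\pi_0(v),\dots,\pi_k(v))\in\{0,\dots,L\}^{k+1}$, with $\pi_j(s)=0$ and $\pi_j(t)=L$ for all $j$. It *fits* a cost function $c$ *with slack* $\eta\ge0$ if every arc $a=(u,w)$ satisfies

$$\pi_j(w)-\pi_j(u)\le c(a)\qquad\text{if }a\in p,\ 0\le j\le k, \tag{4.1}$$

$$\pi_{j+1}(w)-\pi_j(u)\le c(a)+\eta\qquad\text{if }a\notin p,\ 0\le j<k. \tag{4.2}$$

Sum these inequalities along a recovery path, letting $j$ count the new arcs used so far. This shows that every recovery path costs at least $L-k\eta$.

*The algorithm.* Put $\delta=\varepsilon L/16$. A *sketch* consists of at most $2+288/\varepsilon$ vertex disjoint subpaths of $p$, called *pieces*, and a vector in $\{0,\dots,L\}^{k+1}$ for each piece. Pieces may be single vertices. There are $(|V|L)^{O(1/\varepsilon)}$ sketches.

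Let $W$ be the set of vertices in the pieces. A labeling is *compatible* with the sketch if

- on each piece, it differs from the vector of that piece by at most $\delta$ in every coordinate; and
- $\pi_0(v)=L$ and $\pi_k(v)=0$ for all $v\notin W$.

Let $\hat\pi(v)$ be the vector of the piece containing $v$ if $v\in W$, and let $\hat\pi(v)=\pi(v)$ otherwise. Define the *demand* of an arc $a=(u,w)$ by

$$h(a)=\begin{cases}\max_{0\le j\le k}\bigl(\pi_j(w)-\pi_j(u)\bigr)&\text{if }a\in p,\\[2pt] \max_{0\le j<k}\bigl(\hat\pi_{j+1}(w)-\hat\pi_j(u)\bigr)-2\delta&\text{if }a\notin p.\end{cases}$$

The *price* of $a$ is 0 if $h(a)\le\underline c(a)$, is 1 if $\underline c(a)<h(a)\le\overline c(a)$, and is $\infty$ otherwise.

For each sketch, we compute a compatible labeling of minimum total price, if there is one. If some total price is at most $\Gamma$, we return the corresponding set $F$ of arcs with price 1. Otherwise, we return $F=\emptyset$.

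In the first case, $c^F(a)\ge h(a)$ for all arcs. By compatibility, the labeling fits $c^F$ with slack $4\delta$. Hence $\operatorname{val}(p,F)\ge L-8\delta=(1-\varepsilon/2)L$.

*Running time.* Fix a sketch and an arc $a=(u,w)\notin p$. If one of its ends lies in $W$, the sketch determines $\hat\pi$ at that end. The price of $a$ then depends on the label of at most one vertex.

Suppose that neither end lies in $W$. Since $k\le2$, each index $j<k$ satisfies $j=0$ or $j+1=k$. Thus $\hat\pi_j(u)=L$ or $\hat\pi_{j+1}(w)=0$. So $h(a)\le0$, and the price is 0.

The total price is therefore a sum of terms that depend on the label of one vertex or on the labels of two consecutive vertices of $p$. Compatibility restricts each label separately. Vertices outside $p$ can be optimized one at a time. The vertices of $p$ are handled by dynamic programming along $p$, with at most $(L+1)^3$ states per vertex.

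*Existence of a cheap labeling.* Suppose that $|F^*|\le\Gamma$ and $\operatorname{val}(p,F^*)\ge L$. Write $c^*=c^{F^*}$. We construct a sketch and a compatible labeling of total price at most $\Gamma$.

Every $(s,t)$-walk with at most $k$ new arcs, counted with multiplicity, contains a recovery path. It thus has $c^*$-cost at least $L$. For $j<k$, let $\pi_j(v)$ be the minimum of $L$ and the least $c^*$-cost of an $(s,v)$-walk with at most $j$ new arcs. For $v$ on $p$, let

$$\pi_k(v)=\max\{0,\ L-c^*(p_{[v,t]})\},$$

where $p_{[v,t]}$ is the subpath of $p$ from $v$ to $t$. For all other vertices, let $\pi_k(v)=0$. The bound on $(s,t)$-walks shows that $\pi$ is a labeling.

This labeling fits $c^*$ with slack 0. The definitions give (4.1), and they give (4.2) for $j+1<k$. For $j=k-1$, inequality (4.2) is trivial if $\pi_{k-1}(u)=L$ or $\pi_k(w)=0$. Otherwise, combine the walk defining $\pi_{k-1}(u)$ with $a$ and $p_{[w,t]}$. This walk has at most $k$ new arcs, so

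$$\pi_{k-1}(u)+c^*(a)+L-\pi_k(w)\ge L,$$

which is (4.2).

Let $W=\{v\mid\pi_0(v)<L\text{ or }\pi_k(v)>0\}$. The vertices with $\pi_0(v)<L$ form an initial subpath of $p$, and those with $\pi_k(v)>0$ form a final subpath. Both subpaths have $c^*$-cost less than $L$. Hence $W$ can be partitioned into at most two subpaths of cost less than $L$.

By (4.1), the increases of a coordinate of $\pi$ along such a subpath add up to less than $L$. The coordinate stays in $[0,L]$, so its decreases add up to less than $2L$. The total variation of all coordinates together is thus less than $9L$.

Traverse each of these subpaths. Start a new piece whenever the current label differs by more than $\delta$, in some coordinate, from the label of the first vertex of the current piece. This creates at most $2(1+9L/\delta)=2+288/\varepsilon$ pieces in total. Assign to each piece the label of its first vertex. We obtain a sketch with which $\pi$ is compatible.

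Since $\pi$ fits $c^*$ with slack 0 and differs from $\hat\pi$ by at most $\delta$, we have $h(a)\le c^*(a)$ for all arcs. The total price is therefore at most $|F^*|\le\Gamma$. ∎

Standard cost scaling removes the dependence on $L$.

**Theorem 13.** *Let $k\in\{1,2\}$, and fix a rational $\varepsilon\in(0,1)$. Given a k-Dist-RR shortest path instance with Γ-scenarios and a first-stage path $p$, one can compute in polynomial time a set $F$ with $|F|\le\Gamma$ and $\operatorname{val}(p,F)\ge(1-\varepsilon)\,c_{RR}(p)$.*

**Proof.** For each $\rho\in\{1,2,4,\dots\}$ with $\rho\le\overline c(A)$, replace the cost bounds by $\lfloor\underline c/\rho\rfloor$ and $\lfloor\overline c/\rho\rfloor$. Apply Lemma 12 to this instance for every integer $1\le L\le4|V|/\varepsilon$. Evaluate all resulting sets, and the empty set, in the original instance, and return the best one.

Let $R=c_{RR}(p)$. The case $R=0$ is trivial. If $1\le R\le4|V|/\varepsilon$, the run with $\rho=1$ and $L=R$ suffices. Otherwise, one of the values $\rho$ satisfies

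$$\frac{\varepsilon R}{4|V|}<\rho\le\frac{\varepsilon R}{2|V|}.$$

Recovery paths have fewer than $|V|$ arcs. So the recovery cost $R'$ of $p$ in the scaled instance satisfies

$$1\le R/\rho-|V|\le R'\le R/\rho<4|V|/\varepsilon.$$

The run with $L=R'$ returns a set whose value in the original instance is at least

$$\rho(1-\varepsilon/2)R'\ge(1-\varepsilon/2)(R-\rho|V|)\ge(1-\varepsilon/2)^2R\ge(1-\varepsilon)R.\qquad∎$$

**Corollary 14.** *Let $k\le2$. For every fixed $\varepsilon>0$, there is an NP-oracle algorithm with approximation factor $1+\varepsilon$ for the k-Dist-RR shortest path problem with Γ-scenarios. For $k\in\{1,2\}$, deciding $\mathrm{OPT}=0$ is NP-complete.*

**Proof.** We may assume that $k\in\{1,2\}$ and that $\varepsilon$ is rational. Apply Theorem 13 with accuracy $\varepsilon/(1+\varepsilon)$, and let $\tilde c(p)=c^1(p)+\operatorname{val}(p,F)$ for the returned set $F$. This integer is computable in polynomial time and satisfies

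$$\tilde c(p)\le c_T(p)\le(1+\varepsilon)\,\tilde c(p).$$

With an NP oracle, we find the minimum of $\tilde c$ by binary search and then determine a minimizer $\tilde p$ arc by arc. For an optimal path $p^*$,

$$c_T(\tilde p)\le(1+\varepsilon)\,\tilde c(\tilde p)\le(1+\varepsilon)\,\tilde c(p^*)\le(1+\varepsilon)\,\mathrm{OPT}.$$

Moreover, $c_T(p)=0$ if and only if $\tilde c(p)=0$. So deciding $\mathrm{OPT}=0$ is in NP. Hardness follows from the interval case of Theorem 3 with $\Gamma=|A|$. ∎

The last statement shows that the oracle cannot be removed, unless P = NP.

## 5. CONCLUSIONS

With Γ-scenarios, allowing a single new arc moves the robust shortest path problem from P to strong $\Sigma_2^p$-completeness, already on acyclic digraphs. A second threshold lies between two and three new arcs. Up to two, an NP oracle suffices to come within any fixed factor $1+\varepsilon$ of the optimum. From three on, it gives no guarantee at all, unless the polynomial hierarchy collapses. If $k$ is part of the input, series-parallel structure removes neither the $\Sigma_2^p$-hardness nor the inapproximability in ordinary polynomial time.

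Two questions remain. We do not know whether the case $k\le2$ on acyclic digraphs can be approximated without an oracle. We also do not know the best factor that an NP-oracle algorithm can achieve on series-parallel digraphs with unbounded $k$. For background on the other robust path models, to which similar questions apply, we refer to [9].

## REFERENCES

[1] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, Length-bounded cuts and flows, ACM Trans Algorithms 7 (2010), Article 4.

[2] D. Bertsimas and M. Sim, Robust discrete optimization and network flows, Math Program 98 (2003), 49–71.

[3] C. Büsing, Recoverable robust shortest path problems, Networks 59 (2012), 181–189.

[4] M. Goerigk, S. Lendl, and L. Wulf, Recoverable robust representatives selection problems with discrete budgeted uncertainty, Eur J Oper Res 303 (2022), 567–580.

[5] C. Grüne and L. Wulf, On the complexity of recoverable robust optimization in the polynomial hierarchy, arXiv:2411.18590.

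[6] M. Jackiewicz, A. Kasperski, and P. Zieliński, Computational complexity of the recoverable robust shortest path problem with discrete recourse, arXiv:2403.20000.

[7] M. Jackiewicz, A. Kasperski, and P. Zieliński, Recoverable robust shortest path problem under interval budgeted uncertainty representations, arXiv:2401.05715.

[8] M. Jackiewicz, A. Kasperski, and P. Zieliński, Computational complexity of the recoverable robust shortest path problem in acyclic digraphs under interval budgeted uncertainty, arXiv:2410.09425.

[9] A. Kasperski and P. Zieliński, "Robust discrete optimization under discrete and interval uncertainty: A survey," Robustness analysis in decision aiding, optimization, and analytics, Springer, Cham, 2016, pp. 113–143.

[10] K.-I. Ko and C.-L. Lin, "On the complexity of min-max optimization problems and their approximation," Minimax and applications, Kluwer, Dordrecht, 1995, pp. 219–239.

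[11] C.-L. Li, S.T. McCormick, and D. Simchi-Levi, Finding disjoint paths with different path-costs: Complexity and algorithms, Networks 22 (1992), 653–667.

[12] C. Liebchen, M.E. Lübbecke, R.H. Möhring, and S. Stiller, "The concept of recoverable robustness, linear programming recovery, and railway applications," Robust and online large-scale optimization, Lecture Notes in Computer Science, Vol. 5868, Springer, Berlin, 2009, pp. 1–27.

[13] E. Nasrabadi and J.B. Orlin, Robust optimization with incremental recourse, arXiv:1312.4075.

[14] O. Şeref, R.K. Ahuja, and J.B. Orlin, Incremental network optimization: Theory and algorithms, Oper Res 57 (2009), 586–594.

[15] L.J. Stockmeyer, The polynomial-time hierarchy, Theor Comput Sci 3 (1976), 1–22.

[16] C. Wrathall, Complete sets and the polynomial-time hierarchy, Theor Comput Sci 3 (1976), 23–33.
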